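# The Time–Accuracy Trade-off for Fixed-Rank Matrix and Tensor Approximation with Conditioned Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a sum of entrywise convex losses over matrices of rank at most $p$, or over tensors of Tucker or CP rank at most $p$. The losses may vary from entry to entry, but must have Lipschitz square roots and quadratic growth, with condition number $\kappa$. Fix the order, the rank and $\varepsilon>0$, and assume that the optimal value is positive. For every $\rho\ge1$ we give a randomized $(1+\varepsilon)\rho$-approximation that does not increase the rank and uses $2^{O(1+\kappa/\rho)}N$ real-arithmetic operations on $N$ entries. For CP rank it also calls an unweighted solver on $p\times\cdots\times p$ tensors.

Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to a constant factor for every fixed $p\ge2$, already for Frobenius-regularized matrix completion. In that setting, when $\kappa/\log N\to\infty$, polynomial time attains the ratio $O(\kappa/\log N)$ and no ratio of smaller order. We also obtain matching exponents for additive approximation under a Frobenius-ball constraint.

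## 1 Introduction

This paper determines, at fixed rank and under Gap-ETH, how the cost of solving a low-rank model globally depends on its conditioning. Section 2 defines the losses and models. Section 3 gives an algorithm with ratio $(1+\varepsilon)\rho$ and cost $2^{O(1+\kappa/\rho)}N$, for fixed order, rank and $\varepsilon$. Section 4 applies it to weighted low-rank approximation (WLRA) and shows that, for rank at least two, a smaller order of exponent would refute Gap-ETH.

**Related Work and Our Contributions.** Xu, Yang and Wu [22] regularize WLRA by a Frobenius penalty $\lambda\|P\|_F^2$. Xu and Wu [21] replace the penalty by a ball of radius proportional to $\lambda^{-1/2}$, and prove that the limit points of their gradient projection algorithms are stationary. Neither result bounds the gap to the global minimum. We show that $\lambda$ governs the cost of closing that gap. For weights at most one, fixed rank $p\ge2$ and small fixed accuracy, both problems cost $2^{\Theta(1/\lambda)}$ up to polynomial factors, under Gap-ETH.

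WLRA is NP-hard at rank one [10]. If the weights have ratio $\kappa$, the truncated singular value decomposition is a $\kappa$-approximation. The known approximation schemes need weight matrices of low rank or with few distinct columns [2, 3, 16], and similar structure for tensors [18]. Razenshteyn, Song and Woodruff [16] also give a lower bound exponential in the number of distinct columns, under an average-case hypothesis. Other algorithms increase the rank and incur additive error [5], or return a matrix that need not have low rank [20]. Generalized low-rank models [19] allow arbitrary entrywise losses and are fitted by local methods.

We assume nothing about the pattern of the weights or about incoherence. We know of no earlier algorithm that improves on a ratio of order $\kappa$ in this generality, and of no earlier tight trade-off between ratio and time.

Our algorithm guesses the optimum on a sample, as in approximation schemes for dense constraint satisfaction [1, 13] and in guessing a sketch [2, 16]. Done directly, this loses a factor $\log\kappa$ in the exponent, both in locating the sample and in guessing its values. The main work is to remove these losses. For this we adapt three known devices: the halving of a ridge parameter [12], the debiasing method of Rhee and Glynn [17], and Gibbs weights [6, 11].

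Hardness of fixed-rank completion goes back to Peeters [15]. See [7] for approximate versions with bounded entries. Our lower bound needs a linear-size reduction that is sound against unbounded matrices, and we construct one at rank two.

## 2 Low-Rank Models with Conditioned Losses

Fix an order $d\ge2$, a rank $p\ge1$ and dimensions $n_1,\dots,n_d\ge p$. Put $N=n_1\cdots n_d$. Unmarked norms are Euclidean or Frobenius norms.

The *mode-$\mu$ flattening* of a tensor $P\in\mathbb R^{n_1\times\cdots\times n_d}$ is the matrix whose columns are indexed by $j\in\{1,\dots,n_\mu\}$ and whose rows are indexed by the tuples $i$ of remaining indices. Its columns are the *slices* and its rows are the *fibers* of that mode. A *mode-$\mu$ transform* multiplies this flattening on the right by an $n_\mu\times n_\mu$ matrix. It does not enlarge the span of the fibers of any other mode.

For a subspace $E$, let $\tau_i(E)$ be the $i$-th diagonal entry of the orthogonal projector onto $E$. Then $\sum_i\tau_i(E)=\dim E$, and $y_i^2\le\tau_i(E)\|y\|^2$ for $y\in E$.

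**Definition 2.1.** A function $h(P)=\sum_\iota\ell_\iota(P_\iota)$ is *$\kappa$-conditioned*, with a given center tensor $B$, if every $\ell_\iota:\mathbb R\to[0,\infty)$ satisfies:

1. (**Convexity**) $\ell_\iota$ is convex.
2. (**Lipschitz square root**) $\sqrt{\ell_\iota}$ is $1$-Lipschitz.
3. (**Quadratic growth**) $\ell_\iota(y)\ge(y-B_\iota)^2/\kappa$ for all $y$.

These conditions force $\kappa\ge1$ and give
$$\big|\sqrt{h(P)}-\sqrt{h(P')}\big|\le\|P-P'\|,\qquad \|P-P'\|^2\le2\kappa\,(h(P)+h(P')).\tag{2.1}$$
The same inequalities hold on any subset of the entries.

**Remark 2.2.** A nonnegative function $g$ with $L$-Lipschitz derivative satisfies $(g')^2\le2Lg$. After scaling by a constant, Definition 2.1 therefore covers:

1. weighted squared errors with weights in $[1,\kappa]$;
2. nonnegative, $L$-smooth, $\alpha$-strongly convex losses, with $\kappa=L/\alpha$;
3. losses $g_\iota(y)+\lambda y^2$ with $g_\iota$ nonnegative, convex and $L$-smooth, with $B=0$ and $\kappa=1+L/(2\lambda)$.

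The third class includes regularized logistic and Huber models with any set of missing entries.

**Definition 2.3.** The *model* $\mathcal F$ is either the set of tensors whose flattenings all have rank at most $p$ (Tucker rank), or the set of sums of $p$ elementary tensors (CP rank). Put $h^*=\inf_{\mathcal F}h$.

For $d=2$, both models are the matrices of rank at most $p$. In all cases $\mathcal F$ and its closure $\overline{\mathcal F}$ are preserved by mode transforms, and their flattenings have rank at most $p$. If $h^*=0$, then $B$ is the minimizer in $\overline{\mathcal F}$.

**Remark 2.4.** An *operation* is a real arithmetic operation, a comparison, a square root, an evaluation of one loss, or a uniform random draw.

We also use a *core solver*. Given a $p\times\cdots\times p$ tensor $G$ and $\delta\ge0$, it returns a tensor of the model within distance $2\operatorname{dist}(G,\mathcal F)+\delta$ of $G$, provided that this number is positive. For matrices and for Tucker rank it simply returns $G$. For CP rank it solves an unweighted polynomial problem in $dp^2$ variables, and we count each call as one operation.

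## 3 Approximation Algorithms for Low-Rank Models

In this section, (1) $h$ is $\kappa$-conditioned; (2) $P^0\in\mathcal F$ is a current iterate with $J=h(P^0)>0$; (3) $\zeta\in(0,1]$ is an accuracy parameter. Put
$$\theta=\sqrt{6\kappa J},\qquad \beta=\lceil400p/\zeta\rceil,$$
and let $\gamma$ be the largest number of the form $2^{-k}$ that does not exceed $\zeta/(42p\kappa)$.

When working in a mode $\mu$, we identify tensors with their flattenings and usually omit $\mu$ from the notation. Write $P_j$ for the $j$-th slice and $h_j(y)=\sum_i\ell_{ij}(y_i)$ for its loss. Choose $V\in\mathbb R^{n_\mu\times p}$ with orthonormal columns and $P^0=P^0VV^T$. Put $U=P^0V$, with rows $U_i$. For $v\in\mathbb R^p$ define
$$Q_j(v)=\|Uv-P^0_j\|^2+\theta^2\|v\|^2,\qquad \eta_j=h_j(P^0_j)+\frac J{n_\mu},\qquad \sigma_j^2=\eta_j+\min Q_j .$$

### 3.1 Subspace search

Algorithm 1 looks for the fiber span of a good tensor in one mode. It makes random guesses, called *hints*, about that tensor and treats them as correct.

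> **Algorithm 1: Subspace Search**
>
> **Require:** a mode $\nu$, and $p$-dimensional subspaces $S_\mu\subset\mathbb R^{n_\mu}$ for $\mu<\nu$. The modes $\mu\ge\nu$ are called *free*.
>
> 1. For $\mu<\nu$, let $E_\mu$ be spanned by $S_\mu$ and the mode-$\mu$ fibers of $P^0$. Set $\pi^\mu_j=\tau_j(E_\mu)/(2\dim E_\mu)+1/(2n_\mu)$.
> 2. In every free mode, set $\hat m_j=\sigma_j^2$ for all $j$.
> 3. For $t=\frac12,\frac14,\dots,\gamma$:
>    - In every free mode $\mu$, set $\pi^\mu_j=\hat m_j/\sum_k\hat m_k$.
>    - In every free mode, draw $4\beta+1$ groups of $s=2^{17}p\beta^2/t$ independent hints by Rule 3.1.
>    - For every slice $j$ of every free mode, compute $\hat\Phi_j$ by Rule 3.2 on the grid $\Gamma_j$ of Rule 3.3. Let $\hat g_j$ be the probability vector on $\Gamma_j$ proportional to $\hat\Phi_j^{-\beta}$. Set $\hat m_j=\sum_v\hat g_j(v)\hat\Phi_j(v)$.
> 4. In mode $\nu$, draw $\hat v_j$ from $\hat g_j$ for every $j$. Let $\hat V$ have rows $\hat v_j$. Return a $p$-dimensional subspace $S_\nu$ containing the columns of $\hat V$.

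### 3.2 Rules for Algorithm 1

**Rule 3.1 (Hints).** In mode $\mu$, fix a $p$-dimensional space $E$ containing the columns of $U$. Define a probability vector on the rows by
$$\pi_i=\frac{\tau_i(E)}{2p}+\frac12\prod_{\mu'\ne\mu}\pi^{\mu'}_{i_{\mu'}} .$$
With probability $1/2$ the hint is empty. Otherwise it consists of

1. a row $i$, drawn from $\pi$;
2. an integer $u\ge0$, drawn with probability $2^{-u-1}$;
3. an integer $L\ge1$, drawn with probability $2^{-L}$;
4. one of the $2^{pL}$ dyadic subcubes of $[-1,1)^p$ of side $2^{1-L}$, drawn uniformly.

**Rule 3.2 (Estimates).** For a nonempty hint put $\omega=4^u\pi_i$. For $1\le k\le L$, let $x^{(k)}$ be the center of the dyadic cube of side $2^{1-k}$ containing the hint's cube. Given $j$ and $v$, put
$$f_0=\frac{\ell_{ij}(P^0_{ij})}\omega,\qquad f_k=\frac{\ell_{ij}\big(\langle U_i+2\theta\sqrt\omega\,x^{(k)},v\rangle\big)}\omega,\qquad \delta_k=2^{1-k}\sqrt{pQ_j(v)} .$$
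Set $\psi_0=f_0$. For $k\ge1$, set $\psi_k=f_k$ if $f_k\ge4\delta_k^2$, and $\psi_k=0$ otherwise.

The value of the hint is $Y=5\cdot2^L(\psi_L-\psi_{L-1})$. An empty hint has value $0$. A group with average value $\bar Y$ gives
$$Z=\eta_j+tQ_j(v)+\max\{0,\,h_j(P^0_j)+\bar Y\}.$$
Let $\hat\Phi_j(v)$ be the median of $Z$ over the groups.

**Rule 3.3 (Grids).** Use coordinates centered at the minimizer of $Q_j$ and orthonormal for the norm $\|w\|_*^2=\|Uw\|^2+\theta^2\|w\|^2$. Divide the centered cube of half-side $3\sigma_j/\sqrt t$ into $(6p\beta/t)^p$ congruent cubes. Their centers form $\Gamma_j$.

### 3.3 Slice-stable points

**Definition 3.4.** A tensor $P$ is *slice-stable* in a mode if $h_j(P_j)\le2h_j(y)$ for every $j$ and every $y$ in the span of the slices of $P$ in that mode.

Replacing one slice by such a $y$ is a mode transform. Hence a minimizer of $h$ over a set preserved by mode-$\mu$ transforms is slice-stable in mode $\mu$.

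### 3.4 Approximation results

**Proposition 3.5.** Let $P^*\in\overline{\mathcal F}$ satisfy $h(P^*)\le2J$. Assume that its mode-$\mu$ fibers lie in $S_\mu$ for $\mu<\nu$, and that it is slice-stable in every free mode. With probability at least $\exp(-Cd^2p^6\kappa/\zeta^4)$, where $C$ is absolute, the output $S_\nu$ of Algorithm 1 contains the mode-$\nu$ fibers of a mode-$\nu$ transform $P'$ of $P^*$ with
$$h(P')\le h(P^*)+51\zeta J .$$

The probability does not depend on $N$. Repeating Algorithm 1 gives our main algorithmic result.

**Theorem 3.6.** Let $h$ be $\kappa$-conditioned with $h^*>0$, and let $\varepsilon\in(0,1]$ and $\rho\ge1$. There is a randomized algorithm that returns $P\in\mathcal F$ such that, with probability at least $2/3$,
$$h(P)\le(1+\varepsilon)\rho\,h^* .$$
Its expected number of operations, in the sense of Remark 2.4, is at most
$$\exp\!\big(C_d\,p^{d+4}\varepsilon^{-4}(1+\kappa/\rho)\big)\,N,$$
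where $C_d$ depends only on $d$.

**Corollary 3.7.** Under the same assumptions, for fixed $d$, $p$ and $\varepsilon$, the ratio $(1+\varepsilon)\max\{1,\kappa/\log N\}$ is attained with $N^{O(1)}$ operations.

Proposition 3.5 and Theorem 3.6 are proved in Appendix A. The corollary is the case $\rho=\max\{1,\kappa/\log N\}$.

## 4 Application: Weighted Low-Rank Approximation with a Frobenius Penalty or Constraint

In this section, (1) $A\in\mathbb R^{m\times n}$ is a data matrix; (2) $W\in[0,1]^{m\times n}$ is a weight matrix; (3) $\lambda>0$ and $\kappa=1+1/\lambda$. Put $h_W(P)=\sum_{i,j}W_{ij}(A_{ij}-P_{ij})^2$, and assume that $h_W(0)>0$.

### 4.1 Formulation

**Problem 4.1 (Regularized WLRA [21, 22]).** Minimize $h_W(P)+\lambda\|P\|^2$ subject to $\operatorname{rank}P\le p$.

**Problem 4.2 (Constrained WLRA [21]).** Minimize $h_W(P)$ subject to $\operatorname{rank}P\le p$ and $\|P\|\le r$, where $r^2=h_W(0)/\lambda$.

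By Remark 2.2, Theorem 3.6 applies directly to Problem 4.1. The objective of Problem 4.2 need not have quadratic growth, and for it we obtain an additive guarantee.

**Theorem 4.3.** For $\varepsilon\in(0,1]$, a randomized algorithm returns a feasible point of Problem 4.2 whose value, with probability at least $2/3$, exceeds the minimum by at most $\varepsilon h_W(0)$. It uses $\exp(O(p^6\varepsilon^{-13}\kappa))\,mn$ operations in expectation.

### 4.2 Lower bounds

We use Gap-ETH [9, 13] in its randomized form. It asserts that there are $c_*,\delta_*>0$ for which no randomized algorithm solves the following task in time $O(2^{c_*M})$ with success probability $2/3$. The input is a 3-CNF formula with $M$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta_*M$ clauses.

**Theorem 4.4.** Assume Gap-ETH and fix $p\ge2$. There are $c,\varepsilon_0>0$, depending only on $p$ and the constants of the hypothesis, such that the following hold for randomized algorithms, even for binary $W$.

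1. For every fixed $\rho\ge1$, Problem 4.1 has no $\rho$-approximation running in time $2^{c\kappa/\rho}(mn)^{O(1)}$.
2. Let $\kappa(n)$ be integer-valued and computable in time $n^{O(1)}$, with $\kappa(n)/\log n\to\infty$. On $n\times n$ instances of Problem 4.1 with $\kappa=\kappa(n)$, no polynomial-time algorithm has ratio $o(\kappa(n)/\log n)$.
3. Problem 4.2 cannot be solved to additive error $\varepsilon_0h_W(0)$ in time $2^{c\kappa}(mn)^{O(1)}$.

**Remark 4.5.** The reduction produces integer matrices. So Theorem 4.4 holds for Turing machines, and it holds in the model of Remark 2.4 if Gap-ETH is assumed for that model. Parts 1 and 2 also hold for unregularized WLRA with positive weights of ratio at most $\kappa$, and for both tensor models of every fixed order.

Theorems 4.3 and 4.4 and Remark 4.5 are proved in Appendix B.

## 5 Conclusion and Final Remarks

For fixed order and fixed rank $p\ge2$, a $\kappa$-conditioned model can be approximated within $(1+\varepsilon)\rho$ at a cost exponential only in $\kappa/\rho$. Under Gap-ETH this exponent has the optimal order. In particular, a polynomial-time approximation scheme exists when $\kappa=O(\log N)$, and none exists when $\kappa/\log N\to\infty$ as in Theorem 4.4.

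**Limitations.** The constants make the algorithms impractical, and we do not claim that the powers of $p$ and $1/\varepsilon$ are optimal. The upper bounds count real-arithmetic operations, and we have not analyzed rounding errors. The lower bounds do not cover rank one.

## A Proofs of Results in Section 3

In A.1–A.4, $P^*$ is as in Proposition 3.5 and $X=P^*-P^0$. By (2.1), $\|X\|\le\theta$.

We first study a *guided run* of Algorithm 1, in which the hints describe $P^*$ correctly. We then bound the relative entropy between the guided run and the actual run. In A.1–A.3 we fix a free mode and one value of $t$.

### A.1 The slice problems

**Lemma A.1.** There are $T,\tilde V\in\mathbb R^{n_\mu\times p}$ with
$$V^TT=I,\qquad\|T\|_{\rm op}\le\sqrt2,\qquad\|\tilde V\|_{\rm op}\le1,\qquad P^*=P^*T\tilde V^T .$$

*Proof.* Choose $V_*$ with $p$ orthonormal columns and $P^*=P^*V_*V_*^T$. By the polar decomposition, we may multiply $V_*$ on the right by an orthogonal matrix so that $K=V^TV_*$ is symmetric and $0\preceq K\preceq I$. Put $T=V+(I-VV^T)V_*$. Then
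$$V^TT=I,\qquad T^TT=2I-K^2,\qquad V_*^TT=I+K-K^2\succeq I .$$
Take $\tilde V=V_*(I+K-K^2)^{-1}$. ∎

Put $\Delta=XT$, so that $P^*T=U+\Delta$. Define
$$\phi_j(v)=h_j(P^*Tv),\qquad \Phi^t_j=\phi_j+\eta_j+tQ_j,\qquad m^t_j=\min\Phi^t_j .$$
Each $\Phi^t_j$ is convex and positive. Write $m_j=m_j^\gamma$ and $q_j=m_j/\sum_km_k$.

**Lemma A.2.** For $\gamma\le t\le1$:

1. $m_j\le m^t_j\le(t/\gamma)m_j$, and $\sigma_j^2\le m^1_j\le5\sigma_j^2$;
2. $\sum_jm_j\le h(P^*)+2J+\zeta J\le5J$;
3. $\|X_j\|^2/\theta^2\le4q_j$.

*Proof.* (1) The first claim follows from $\Phi_j^\gamma\le\Phi^t_j\le(t/\gamma)\Phi_j^\gamma$. Next,
$$\|P^*Tv-P^0_j\|\le\|Uv-P_j^0\|+\sqrt2\,\theta\|v\|\le\sqrt{3Q_j(v)} .$$
By (2.1), $\phi_j\le(\sqrt{\eta_j}+\sqrt{3Q_j})^2\le4(\eta_j+Q_j)$. This gives the second claim.

(2) Let $\tilde v_j$ be the rows of $\tilde V$. Then $\sum_j\phi_j(\tilde v_j)=h(P^*)$ and $\sum_j\eta_j=2J$. Since $U\tilde V^T-P^0=X-XT\tilde V^T$,
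$$\sum_jQ_j(\tilde v_j)\le\big((1+\sqrt2)^2+p\big)\theta^2\le42p\kappa J\le\zeta J/\gamma .$$

(3) Slice stability gives $h_j(P_j^*)\le2\min\phi_j$. By (2.1), $\|X_j\|^2\le4\kappa m_j$. Now use $\theta^2=6\kappa J$ and $m_j\le5Jq_j$. ∎

### A.2 Guided hints

For a row $i$, put $e_i=\sum_jX_{ij}^2/\theta^2$, so that $\sum_ie_i\le1$. Let $u_i$ be the least integer $u\ge0$ with $e_i\le4^u\pi_i$, and put $\omega_i=4^{u_i}\pi_i$. If $u_i\ge1$, then $\omega_i<4e_i$. Hence $\sum_i\omega_i\le5$.

The $i$-th row of $\Delta$ satisfies $\|\Delta_i\|^2\le2\theta^2\omega_i$. Thus
$$x_i=\Delta_i/(2\theta\sqrt{\omega_i})\in[-1,1)^p .$$

A *guided hint* chooses row $i$ with probability $\omega_i/5$, and is empty with the remaining probability. It takes $u=u_i$, draws $L$ as in Rule 3.1, and takes the cube containing $x_i$. In A.2 and A.3, expectations refer to guided hints and are conditional on the earlier iterations.

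**Lemma A.3.** For every $j$ and $v$,
$$\mathbb EY=\phi_j(v)-h_j(P^0_j),\qquad \mathbb EY^2\le1620\,p\,Q_j(v)\,\Phi^t_j(v).$$

*Proof.* Fix the row $i$. Put $Q=Q_j(v)$ and $f=\ell_{ij}(\langle U_i+\Delta_i,v\rangle)/\omega_i$. Define $f_k$ and $\psi_k$ for all $k$ using the cubes containing $x_i$. We claim that
$$|\sqrt{f_k}-\sqrt f|\le\delta_k\qquad(k\ge0).$$
For $k\ge1$, this follows from $\|x_i-x^{(k)}\|\le2^{-k}\sqrt p$ and $\theta\|v\|\le\sqrt Q$. For $k=0$, note that $Uv-P^0_j\in E$ and $\tau_i(E)\le2p\omega_i$. Therefore
$$|\langle U_i+\Delta_i,v\rangle-P^0_{ij}|\le\sqrt{2p\omega_i}\,\|Uv-P_j^0\|+\sqrt{2\omega_i}\,\theta\|v\|\le2\sqrt{p\omega_iQ},$$
which proves the claim.

Let $k\ge1$. If $f_k\ge4\delta_k^2$, then $\sqrt f\ge\delta_k$, so $|f_k-f|\le\delta_k(2\sqrt f+\delta_k)\le3\delta_k\sqrt f$. Otherwise $\sqrt f\le3\delta_k$, so $f\le3\delta_k\sqrt f$. Also $|f_0-f|\le\delta_0(\sqrt f+\sqrt{f_0})$. In all cases,
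$$|\psi_k-f|\le3\delta_k\sqrt{f+f_0}\qquad(k\ge0).$$

It follows that $\psi_k\to f$ and $|Y|\le90\sqrt{pQ(f+f_0)}$. By telescoping, the mean of $Y$ over $L$ is $5(f-f_0)$. Sum over $i$ with weights $\omega_i/5$, and use $\phi_j(v)+h_j(P_j^0)\le\Phi_j^t(v)$. ∎

**Lemma A.4.** For every $j$ and $v$, the ratio $\xi=\hat\Phi_j(v)/\Phi^t_j(v)$ satisfies $\mathbb E\xi^b\le5$ whenever $|b|\le2\beta$.

*Proof.* Put $\Phi=\Phi_j^t(v)$ and $a=(\eta_j+tQ_j(v))/\Phi\in(0,1]$. By construction $\xi\ge a$. The truncation in $Z$ does not increase its error, because $\phi_j\ge0$. Lemma A.3 and the choice of $s$ therefore give
$$\mathbb E(Z/\Phi-1)^2\le a/(64\beta^2).$$
If the median deviates by more than $y$, then so do more than half of the groups. Chebyshev's inequality and a union bound give, for $y\ge1/(2\beta)$,
$$\Pr(|\xi-1|>y)\le\Big(\frac{4a}{64\beta^2y^2}\Big)^{(4\beta+1)/2}\le a^{2\beta}(4\beta y)^{-4\beta}.$$
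Hence
$$\mathbb E\xi^{-2\beta}\le\Big(1-\frac1{2\beta}\Big)^{-2\beta}+a^{-2\beta}a^{2\beta}2^{-4\beta}\le5 .$$
Since $1+y\le4\beta y$ for $y\ge1/(2\beta)$, we also have
$$\mathbb E\xi^{2\beta}\le e+\int_{1/(2\beta)}^\infty2\beta(4\beta y)^{-2\beta-1}\,dy\le5 .$$
Jensen's inequality gives the intermediate exponents. ∎

### A.3 Gibbs weights

The next lemma uses only the pointwise bounds of Lemma A.4. A union bound over $\Gamma_j$ would cost a factor $\log\kappa$.

**Lemma A.5.** If $\hat v_j$ is drawn from $\hat g_j$, then
$$\mathbb E\big[\Phi_j^t(\hat v_j)-m_j^t\big]\le5\zeta m_j^t,\qquad \mathbb E[\hat m_j/m_j^t]\le10,\qquad \mathbb E[m_j^t/\hat m_j]\le5 .$$

*Proof.* Drop the indices $j$ and $t$. Let $g$ be the probability vector on $\Gamma$ proportional to $\Phi^{-\beta}$, and write $\langle\cdot\rangle_g$ for averages under $g$. We first show that
$$m\le\langle\Phi\rangle_g\le(1+\zeta)m.\tag{A.1}$$

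Let $\Omega$ be the large cube of Rule 3.3. It contains the minimizer $v^*$ of $\Phi$, because $tQ(v^*)\le m\le5\sigma^2$. The divergence theorem and convexity give
$$0\le\int_\Omega\operatorname{div}\big((v-v^*)\Phi^{1-\beta}\big)\le\int_\Omega\big(p\Phi-(\beta-1)(\Phi-m)\big)\Phi^{-\beta}.$$
So under the density on $\Omega$ proportional to $\Phi^{-\beta}$, the mean of $\Phi$ is at most
$$\frac{\beta-1}{\beta-1-p}\,m\le(1+2p/\beta)m .$$

In the norm $\|\cdot\|_*$, the function $\sqrt\phi$ is $\sqrt3$-Lipschitz and $\sqrt{\eta+tQ}$ is $1$-Lipschitz. Hence $\sqrt\Phi$ is $2$-Lipschitz. Also $\sqrt\Phi\ge\sigma\sqrt t$, and every point of a grid cell lies within $\sigma\sqrt t/(2\beta)$ of its center. The values of $\Phi$ at that point and at the center thus differ by a factor of at most $(1+1/\beta)^2$.

It follows that the $g$-mass of a center is at most $e^4$ times the continuous mass of its cell. Therefore
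$$\langle\Phi-m\rangle_g\le e^4\big((1+1/\beta)^2(1+2p/\beta)-1\big)m\le400pm/\beta,$$
which proves (A.1).

Now put $\xi=\hat\Phi/\Phi$. By Jensen's inequality,
$$\hat g(v)=\frac{g(v)\xi(v)^{-\beta}}{\langle\xi^{-\beta}\rangle_g}\le g(v)\,\xi(v)^{-\beta}\langle\xi^\beta\rangle_g .$$
The Cauchy–Schwarz inequality and Lemma A.4 give $\mathbb E\hat g(v)\le5g(v)$. Since $\Phi-m\ge0$, the first assertion follows from (A.1).

Let $g'$ be the probability vector proportional to $\Phi^{1-\beta}$. Then
$$\frac{\hat m}{\langle\Phi\rangle_g}=\frac{\langle\xi^{1-\beta}\rangle_{g'}}{\langle\xi^{-\beta}\rangle_g}.$$
This ratio is at most $\langle\xi^{1-\beta}\rangle_{g'}\langle\xi^{\beta}\rangle_g$, and its reciprocal is at most $\langle\xi^{\beta-1}\rangle_{g'}\langle\xi^{-\beta}\rangle_g$. Each product has expectation at most $5$. The other two assertions now follow from (A.1). ∎

### A.4 The cost of guessing the hints

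For a free mode $\mu$, put $\chi_\mu=\sum_j(q_j^\mu)^2/\pi_j^\mu$.

**Lemma A.6.** Given the earlier iterations, the relative entropy of a guided hint with respect to a hint of Rule 3.1 is
$$O\Big(pd+\sum_{\mu'\ge\nu}\log(1+\chi_{\mu'})\Big).$$

*Proof.* Let the hint belong to mode $\mu$. The likelihood ratio is at most $2$ for an empty hint and at most $8^u2^{pL}$ otherwise. The mean of $L$ is $2$. Counting $u=0$ for an empty hint,
$$\mathbb Eu=\frac15\sum_{u_i\ge1}\omega_iu_i\le1+\sum_ie_i\log(1+e_i/\pi_i).$$

For a free mode $\mu'$, let $E_{\mu'}$ be the span of the mode-$\mu'$ fibers of $X$. For the other modes, keep $E_{\mu'}$ from Algorithm 1. Each of these spaces contains the fibers of $X$ in its mode and has dimension at most $2p$. Write $\tau^{\mu'}_k=\tau_k(E_{\mu'})$.

Every mode-$\mu$ slice of $X$ lies in $\bigotimes_{\mu'\ne\mu}E_{\mu'}$, so $e_i\le\prod_{\mu'\ne\mu}\tau^{\mu'}_{i_{\mu'}}$. Hence
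$$1+e_i/\pi_i\le2\prod_{\mu'\ne\mu}\big(1+\tau^{\mu'}_{i_{\mu'}}/\pi^{\mu'}_{i_{\mu'}}\big).$$
Taking logarithms and summing gives
$$\sum_ie_i\log(1+e_i/\pi_i)\le\log2+\sum_{\mu'\ne\mu}\sum_k\frac{\|X_k^{\mu'}\|^2}{\theta^2}\log\big(1+\tau_k^{\mu'}/\pi_k^{\mu'}\big),$$
where $X^{\mu'}_k$ is the $k$-th slice in mode $\mu'$.

If $\mu'<\nu$, the inner sum is at most $\log(1+4p)$. If $\mu'$ is free, use Lemma A.2(3) and the inequality $1+\tau/\pi\le(1+\tau/q)(1+q/\pi)$. By Jensen's inequality, the inner sum is then at most $4\log(1+2p)+4\log(1+\chi_{\mu'})$. ∎

*Proof of Proposition 3.5.* Let $\mathbb P$ be the law of all hints and final draws in Algorithm 1. Let $\mathbb Q$ be their law when guided hints are used throughout.

In mode $\nu$, put $P'=P^*T\hat V^T$. This is a mode transform of $P^*$ with fibers in $S_\nu$. By Lemma A.2(2),
$$h(P')\le\sum_j\big(\Phi_j^\gamma(\hat v_j)-\eta_j\big)\le h(P^*)+\zeta J+\sum_j\big(\Phi_j^\gamma(\hat v_j)-m_j\big).$$
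The last sum is nonnegative. By Lemma A.5, its $\mathbb Q$-expectation is at most $25\zeta J$. Markov's inequality shows that the event $\mathcal E=\{h(P')\le h(P^*)+51\zeta J\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

At iteration $t=2^k\gamma$, the vector $\pi^\mu$ of a free mode is built from the estimates $\hat m_j$ of $m_j^{2t}$. We have
$$\chi_\mu=\Big(\sum_jq_j\frac{m_j}{\hat m_j}\Big)\Big(\sum_jq_j\frac{\hat m_j}{m_j}\Big).$$
By Lemmas A.2(1) and A.5, the two factors have $\mathbb Q$-expectations at most $5$ and $20\cdot2^k$. For the first iteration, Lemma A.2(1) alone gives these bounds. Using $1+ab\le(1+a)(1+b)$ and Jensen's inequality, we get $\mathbb E_{\mathbb Q}\log(1+\chi_\mu)=O(k+1)$.

This iteration uses $O(dp\beta^32^{-k}/\gamma)$ hints. The chain rule for relative entropy and Lemma A.6 give
$$D(\mathbb Q\|\mathbb P)=O\Big(\frac{d^2p^2\beta^3}\gamma\sum_{k\ge0}(k+1)2^{-k}\Big)=O(d^2p^6\kappa/\zeta^4).$$
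By data processing, $D(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Thus $\mathbb P(\mathcal E)\ge\frac14\exp(-2D(\mathbb Q\|\mathbb P))$. ∎

### A.5 Proof of Theorem 3.6

We first take $\rho=1$. For $p$-dimensional spaces $S_1,\dots,S_d$, let $\Pi$ be the orthogonal projector onto $\mathcal S=S_1\otimes\cdots\otimes S_d$. Since $\Pi$ preserves $\mathcal F$, the closure of $\mathcal F\cap\mathcal S$ is $\overline{\mathcal F}\cap\mathcal S$. Orthonormal bases identify $\mathcal F\cap\mathcal S$ with the model in $\mathbb R^{p\times\cdots\times p}$, where the core solver applies.

**Initialization.** We use a result of Deshpande and Vempala [8]. Choose $p$ rows of a matrix successively, each with probability proportional to its squared distance from the span of the earlier ones. Projection onto their span has expected squared error at most $(p+1)!$ times that of the best rank-$p$ approximation.

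Apply this to every flattening of $B$ to obtain $S_1,\dots,S_d$, enlarging them to dimension $p$ if necessary. A minimizer $P^\star$ of $h$ in $\overline{\mathcal F}$ has $\|B-P^\star\|^2\le\kappa h^*$. The squared error of $\Pi$ is at most the sum of the squared errors in the $d$ modes. So with probability at least $9/10$,
$$\|B-\Pi B\|^2\le10d(p+1)!\,\kappa h^* .$$
The distance from $\Pi B$ to $\mathcal F\cap\mathcal S$ is at most $\|\Pi B-\Pi P^\star\|\le\sqrt{\kappa h^*}$. Call the core solver on $\Pi B$ with $\delta=\sqrt{h(\Pi B)}$. This distance and $\delta$ cannot both vanish, because $h^*>0$. By (2.1), the result $P^0\in\mathcal F$ satisfies
$$h(P^0)=O\big(d(p+1)!\,\kappa h^*\big).$$

**One trial.** Put $\zeta=\varepsilon/(260d)$, and run Algorithm 1 for $\nu=1,\dots,d$ in turn. Let $h^{(\nu)}$ be the minimum of $h$ over the tensors of $\overline{\mathcal F}$ whose mode-$\mu$ fibers lie in $S_\mu$ for all $\mu\le\nu$. Thus $h^{(0)}=h^*\le J$.

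A minimizer defining $h^{(\nu-1)}$ is slice-stable in every mode $\mu\ge\nu$. As long as $h^{(\nu-1)}\le2J$, Proposition 3.5 gives $h^{(\nu)}\le h^{(\nu-1)}+51\zeta J$ with the stated conditional probability. Hence, with probability at least $\exp(-O_d(p^6\kappa/\varepsilon^4))$,
$$h^{(d)}\le h^*+51d\zeta J\le2J .$$

On this event, a minimizer defining $h^{(d)}$ lies in $\mathcal S$ within distance $\sqrt{2\kappa J}$ of $\Pi B$. Cover this ball by a grid of covering radius $\delta=\zeta\sqrt J$, with $O(\sqrt{\kappa p^d}/\zeta)^{p^d}$ points. Call the core solver with this $\delta$ at every grid point. One result lies within $4\delta$ of the minimizer. By (2.1), its value is at most
$$h^{(d)}+28\zeta J\le h^*+\varepsilon J/4 .$$

**Iteration.** A round consists of independent trials from the same $P^0$, after which $P^0$ is replaced by the best tensor seen. Let $J_0$ be the initial value. After $K$ successful rounds,
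$$h(P^0)\le\frac{h^*}{1-\varepsilon/4}+4^{-K}J_0 .$$
So $K=O_d(p\log(p+1)+\log(\kappa/\varepsilon))$ rounds suffice. With $\exp(O_d(p^6\kappa/\varepsilon^4))$ trials per round, all rounds succeed with probability at least $9/10$.

Consider the cost of a trial. The bases and the numbers $\tau_i$ are computed by Gram–Schmidt. The number of hints is polynomial in $dp\kappa/\varepsilon$, each has $\mathbb EL=2$, and each $\Gamma_j$ has at most $(6p\beta/\gamma)^p$ points. Including the core grid, a trial takes $\exp(O_d(p^d\log(2p\kappa/\varepsilon)))N$ operations in expectation. This proves the theorem for $\rho=1$.

**General $\rho$.** Put $a=(\rho-1)/\kappa$ and $\tilde h(P)=h(P)+a\|P-B\|^2$. Quadratic growth gives $h\le\tilde h\le\rho h$. The function $\tilde h/(1+a)$ is conditioned with parameter $(\kappa+\rho-1)/\rho\le1+\kappa/\rho$. A $(1+\varepsilon)$-approximation for $\tilde h$ is a $(1+\varepsilon)\rho$-approximation for $h$. ∎

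## B Proofs of Results in Section 4

### B.1 Proof of Theorem 4.3

Put $H=h_W(0)$ and $F_\alpha(P)=h_W(P)+\alpha\|P\|^2$. We attain error $6\varepsilon H$, and rescaling $\varepsilon$ gives the theorem.

Let $P^*$ minimize $F_{\varepsilon\lambda}$ over the feasible set. Then $h_W(P^*)$ exceeds the minimum of Problem 4.2 by at most $\varepsilon\lambda r^2=\varepsilon H$.

In each of the two modes, the transforms of $P^*$ form a linear space of matrices of rank at most $p$. By convex Lagrange duality, $P^*$ minimizes some $F_\alpha$ with $\alpha\ge\varepsilon\lambda$ over that whole space. If $\|P^*\|<r$, then $\alpha=\varepsilon\lambda$. Otherwise, differentiating in the direction $P^*$ gives
$$\alpha r^2=\sum_{i,j}W_{ij}(A_{ij}-P^*_{ij})P^*_{ij}\le H/4 .$$
In either case the same $\alpha\in[\varepsilon\lambda,\lambda]$ serves both modes. Also $F_\alpha(P^*)\le F_\alpha(0)=H$.

Put $\zeta=\varepsilon^3/52$, and try every value $\alpha'=\varepsilon\lambda(1+\zeta)^k\le2\lambda$ with $k\ge0$. One of them satisfies $\alpha\le\alpha'\le(1+\zeta)\alpha$. For this value, $F_\alpha\le F_{\alpha'}\le(1+\zeta)F_\alpha$ entry by entry. So $P^*$ is slice-stable for $F_{\alpha'}$, and $F_{\alpha'}(P^*)\le F_\alpha(P^*)+\zeta H\le2H$.

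After scaling, $F_{\alpha'}$ is conditioned with parameter at most $\kappa/\varepsilon$. Run Algorithm 1 with $P^0=0$ and $\nu=1$. By Proposition 3.5, with probability at least $\exp(-O(p^6\varepsilon^{-13}\kappa))$ there is a mode-$1$ transform $P'$ of $P^*$, with fibers in $S_1$, such that
$$F_\alpha(P')\le F_\alpha(P^*)+\varepsilon^3H .$$
The function $F_\alpha$ is quadratic, and $P^*$ minimizes it on a linear space containing $P'$. Hence
$$\sum_{i,j}(W_{ij}+\alpha)(P'_{ij}-P^*_{ij})^2\le\varepsilon^3H .$$
This gives $\|P'-P^*\|\le\varepsilon r$ and $h_W(P')\le h_W(P^*)+3\varepsilon H$. The matrix $P'/(1+\varepsilon)$ is therefore feasible. By convexity, its value is at most $h_W(P')+\varepsilon H$.

It remains to minimize $h_W$ over the convex set of matrices with mode-$1$ fibers in $S_1$ and norm at most $r$. Gradient projection from $0$ with stepsize $1/2$ has error at most $r^2/k$ after $k$ steps [4, Theorem 3.1]. So $\lceil1/(\varepsilon\lambda)\rceil$ steps give error $\varepsilon H$.

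The errors sum to at most $6\varepsilon H$. Repeat the procedure $\exp(O(p^6\varepsilon^{-13}\kappa))$ times and keep the best matrix. ∎

### B.2 A robust completion instance

By the linear-size reduction of Papadimitriou and Yannakakis [14], we may assume in Gap-ETH that every variable occurs in a bounded number of clauses. This changes only $c_*$ and $\delta_*$. By repeating literals, we may assume that every clause has exactly three.

**Lemma B.1.** Fix $p\ge2$. There are $c_0,C_0>0$ with the following property. From such a formula with $M$ clauses, one can construct in polynomial time an integer matrix $A$ and a binary matrix $W$, with $O(M)$ rows and columns and $h_W(0)=\Theta(M)$, such that:

1. if the formula is satisfiable, some $P$ of rank at most $p$ has $h_W(P)=0$ and $\|P\|^2\le C_0M^2$;
2. if every assignment violates at least $\delta_*M$ clauses, every $P$ of rank at most $p$ has $h_W(P)\ge c_0M$.

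*Proof.* **Encoding.** Represent a Boolean variable by $x\in\{1,2\}$, so that its literals have values $x-1$ and $2-x$. Give every clause two new Boolean slack variables. The clause is satisfied exactly when its three literal values and two slack values can sum to $3$. This is an equation
$$\sum_{k=1}^5s_kx_k=b,\qquad s_k=\pm1,\quad b\in\mathbb Z.\tag{B.1}$$

**Construction for $p=2$.** We build a partial matrix. Specified entries get weight $1$. All other entries get weight $0$ and data value $0$. There are two shared columns, and each of the other columns has exactly three specified entries.

For each Boolean variable, create four rows whose shared entries are $(0,x)$, $(y,1)$, $(1,0)$ and $(3,1)$. The entries $x$ and $y$ are unspecified. Add two columns, specified as the last columns of the minors
$$\begin{vmatrix}0&x&-2\\y&1&0\\1&0&1\end{vmatrix}=2-xy,\qquad\begin{vmatrix}0&x&3\\y&1&1\\3&1&0\end{vmatrix}=3(x+y-3).\tag{B.2}$$

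For each equation (B.1), create six rows with shared entries $(1,z_k)$ for $0\le k\le5$. Specify $z_0=0$ and $z_5=b$, and leave the other $z_k$ unspecified. For $1\le k\le5$, add a column specified as the last column of
$$\begin{vmatrix}1&z_{k-1}&0\\1&z_k&s_k\\0&x_k&1\end{vmatrix}=z_k-z_{k-1}-s_kx_k .\tag{B.3}$$
The last row here is the existing row of the variable $x_k$.

**Completeness.** Given a satisfying assignment, choose slack values solving (B.1). Put $y=3-x$, and let the $z_k$ be the partial sums. The shared columns now have bounded integer entries, and all the minors above vanish.

In each minor the two shared columns are independent, because $x,y\ne0$. So every other column can be completed to a linear combination of the shared columns. By Cramer's rule the coefficients are bounded by an absolute constant. The completion has rank two and bounded entries, which proves (1).

**Soundness.** Let $P$ have rank at most two. Define an assignment by rounding each entry $x$ of $P$ to a nearest element of $\{1,2\}$. Consider a clause, together with its five minors (B.3) and the minors (B.2) of its variables. Suppose that all specified entries in these minors have error at most $\eta$, where $\eta$ is a small absolute constant.

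The corresponding minors of $P$ vanish. With $\Lambda=1+|x|+|y|+|xy|$, equations (B.2) give
$$|xy-2|+|x+y-3|=O(\eta\Lambda).$$
Since $|x|+|y|\le|x+y|+1+|xy|$, we obtain $\Lambda\le9+O(\eta\Lambda)$. So $\Lambda\le18$ for small $\eta$. Consequently
$$(x-1)(x-2)=x(x+y-3)-(xy-2)=O(\eta),$$
and $x$ is within $O(\eta)$ of its rounded value.

Each minor (B.3) is linear in $(z_{k-1},z_k,x_k)$, with coefficients perturbed by $O(\eta)$. Induction on $k$ shows that the $z_k$ are bounded and that $z_k=z_{k-1}+s_kx_k+O(\eta)$. The rounded values thus satisfy the integer equation (B.1) up to $O(\eta)$, and hence exactly. So the clause is satisfied.

Every violated clause therefore has a specified entry with error greater than $\eta$. Each specified entry is associated with a bounded number of clauses. Under the hypothesis of (2), it follows that $h_W(P)\ge c_1M$ for a constant $c_1\in(0,1]$.

**Larger rank.** For $p>2$, add $p-2$ fully specified rows and columns. Give them the diagonal block $\lceil\sqrt M\rceil I$ and zeros elsewhere. Then (1) and $h_W(0)=\Theta(M)$ still hold.

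Put $c_0=c_1/5$. Suppose that $\operatorname{rank}P\le p$ and $h_W(P)<c_0M$. The new diagonal block $P_{22}$ has least singular value at least $\sqrt M/2$, and $\|P_{12}\|,\|P_{21}\|\le\sqrt{c_0M}$. The Schur complement $P_{11}-P_{12}P_{22}^{-1}P_{21}$ has rank at most two and lies within $2c_0\sqrt M$ of $P_{11}$. Its loss in the original instance is at most
$$\big(\sqrt{c_0M}+2c_0\sqrt M\big)^2\le4c_0M<c_1M .$$
This contradicts soundness at rank two. ∎

### B.3 Proofs of Theorem 4.4 and Remark 4.5

By Lemma B.1, the optimum of Problem 4.1 is at most $C_0\lambda M^2$ for a satisfiable formula, and at least $c_0M$ in the other case. So a $\rho$-approximation distinguishes the two cases whenever
$$\rho\lambda M<c_0/C_0.\tag{B.4}$$

(1) Take $1/\lambda=\lceil2C_0\rho M/c_0\rceil$. Then (B.4) holds, and $\kappa/\rho=O(M)$ with a constant independent of $\rho$. For small $c$, time $2^{c\kappa/\rho}(mn)^{O(1)}$ contradicts Gap-ETH.

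(2) Suppose that an algorithm has ratio $\rho(n)=o(\kappa(n)/\log n)$. Choose $b$ so that computing $\kappa(n)$, running the algorithm and evaluating its output take time $O(n^b)$. Pad the instance with rows and columns of weight zero to size $n=\lceil2^{c_*M/(2b)}\rceil$. This does not change the optimum.

With $\lambda=1/(\kappa(n)-1)$, we have $\rho(n)\lambda M\to0$. So (B.4) holds for large $M$. The total time is $O(2^{c_*M/2})$, which contradicts Gap-ETH.

(3) Take $1/\lambda=\lceil C_0M^2/h_W(0)\rceil=O(M)$. For a satisfiable formula, the completion of Lemma B.1 is feasible, so the optimum of Problem 4.2 is zero. In the other case the optimum is at least $c_0M$, which exceeds $\varepsilon_0h_W(0)$ for a small constant $\varepsilon_0$. Since $\kappa=O(M)$, the claim follows as in (1). ∎

For Remark 4.5, first give the unspecified entries weight $\lambda$ instead of $0$, and drop the penalty. The resulting objective lies between $h_W$ and $h_W+\lambda\|\cdot\|^2$, so (B.4) applies unchanged. Its weight ratio is $1/\lambda\le\kappa$.

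For tensors, place the matrix instance in the entries $(i,j,1,\dots,1)$ and leave all other entries unspecified. A matrix of rank at most $p$, padded with zeros, belongs to either model. Conversely, for any tensor in either model, these entries form a matrix of rank at most $p$. Both bounds of Lemma B.1 therefore persist, and the proofs of (1) and (2) apply. ∎
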